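# MC graphs and stable conditional independence

Claude

*Autonomous unpublished manuscript*

A conditional independence in a system of real random variables is called stable if it persists when the variables are separately subjected to added noise, rescaling and exponential selection. It is shown that the stable independences of any analytic system with Gaussian tail bounds are exactly the separations of an MC graph, and that every MC graph occurs. The graph is the pattern of second derivatives of a cumulant generating function, and its undirected self loops mark nonlinearity. On finite state spaces, the Markov property of an MC graph can itself force cumulants to add. Consequently, no fixed number of states suffices for strictly positive faithful distributions.

*Keywords:* cumulant generating function; exponential tilting; faithfulness; graphical Markov model; MC graph; selection; structural equation system

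## 1. Introduction

MC graphs were introduced by Koster (2002) to record what marginalizing and conditioning do to a graphical Markov model. The class is larger than is needed for models that start from a directed graph. It lets arrowheads meet undirected edges without restriction, and it retains the self loop $i-i$ while discarding $i\to i$ and $i\leftrightarrow i$. Koster's paper closes by observing that the class as a whole lacks an evident substantive interpretation. Later work has mostly kept to models generated by directed acyclic graphs (DAGs) (Richardson and Spirtes 2002; Sadeghi 2013), or has used a different separation rule (Lauritzen and Sadeghi 2018; Meek and Sadeghi 2026).

Here we start from the probabilistic side. *Is there a property, formulated without any graph, that produces all the independence models of MC graphs and no others?*

A small example suggests where to look. Let $X_3=X_1+X_2+E$, with independent Gaussian summands. Reweighting the distribution by $\exp(X_3)$ leaves $X_1$ and $X_2$ independent, although it amounts to selecting on a collider. Reweighting by $\exp(\tanh X_3)$ makes them dependent. So whether an independence survives exponential selection on a descendant depends on functional form, which a DAG does not record.

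We consider general systems, possibly nonlinear and already subject to selection, and allow three changes at each variable: adding independent noise, rescaling, and selecting with an exponential weight. The main result, Theorem 4.2, says that under regularity conditions the independences surviving all such changes are precisely the separations of an MC graph. The graph is given explicitly, and every MC graph arises.

This answer uses the addition of real numbers, whereas the Markov property makes sense on arbitrary state spaces. We also show that addition is present in the graphs themselves. On finite state spaces, a suitable MC graph forces the cumulants of certain statistics to be additive in the parents of a vertex. This leads to an exact, unbounded requirement on the number of states of a strictly positive faithful distribution. For DAGs and Lauritzen–Wermuth–Frydenberg chain graphs, by contrast, two states always suffice (Meek 1995; Peña 2009).

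Section 2 defines systems and their graphs. Section 3 shows that Koster's local operations describe exactly what happens when a suitably perturbed variable is eliminated. Section 4 contains the characterization, and Section 5 treats finite state spaces. Related work and limitations are discussed in Section 6.

## 2. Systems and their graphs

An *MC graph* $G$ on a finite set $V$ may have any subset of $\{i\to j,\ i\leftarrow j,\ i\leftrightarrow j,\ i-j\}$ between distinct vertices, and self loops $i-i$. Paths may repeat vertices and edges. A path is *open given* $c$ if every intermediate occurrence of a vertex at which two arrowheads meet is in $c$, and every other intermediate occurrence is outside $c$. For disjoint $a,b,c\subseteq V$, the set $c$ *separates* $a$ and $b$ if no path between them is open given $c$. A distribution is *$G$-Markov* if separation implies $a\perp\!\!\!\perp b\mid c$, and *faithful* to $G$ if the two are equivalent.

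Separation, like conditional independence, obeys the semi-graphoid axioms (Koster 2002, Proposition 2.10). In a semi-graphoid, $(a,b\mid c)$ holds if and only if $(i,j\mid d)$ holds whenever $i\in a$, $j\in b$ and $c\subseteq d\subseteq(a\cup b\cup c)\setminus\{i,j\}$ (Studený 2005, Lemma 2.2). We therefore need only compare statements about pairs of vertices.

Give each vertex $i$ two *ends*, a tail $x_i$ and a head $\lambda_i$. Call an unordered pair of ends *proper* if they belong to different vertices, or if it is of the form $x_ix_i$. An MC graph is then the same thing as a set of proper pairs:

| Pair of ends | $x_ix_j$ | $x_i\lambda_j$ | $\lambda_i\lambda_j$ | $x_ix_i$ |
|---|---|---|---|---|
| Edge | $i-j$ | $i\to j$ | $i\leftrightarrow j$ | $i-i$ |

Let $G^{k\cdot}$ and $G^{\cdot k}$ be the graphs obtained by marginalizing over and conditioning on a vertex $k$. Their definition, Table 1 of Koster (2002), can be restated as follows.

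**Fact 2.1.** *Let $\xi\eta$ be a proper pair of ends of $V\setminus\{k\}$. It is absent from $G^{k\cdot}$ if and only if it is absent from $G$ and at least one of the following holds:*

- (M1) *one of $\xi,\eta$ is joined to neither $x_k$ nor $\lambda_k$;*
- (M2) *none of $\xi,\eta,x_k$ is joined to $x_k$.*

*It is absent from $G^{\cdot k}$ if and only if it is absent from $G$ and one of $\xi,\eta$ is not joined to $\lambda_k$.*

For sets not containing $k$, separation by $d$ in $G^{k\cdot}$ is equivalent to separation by $d$ in $G$. Separation by $d$ in $G^{\cdot k}$ is equivalent to separation by $d\cup\{k\}$ in $G$ (Koster 2002, Propositions 3.6 and 3.10).

**Definition 2.2.** A *system* on $V$ is a function $K:\mathbb R^V\times\mathbb R^V\to(0,\infty)$ that extends holomorphically to a tube $\{w:\|\operatorname{Im}w\|<\delta\}$ and satisfies there
$$|K(w)|\le C\exp\{-q(\operatorname{Re}w)\}.\tag{1}$$
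Here $q$ is a real quadratic form that is positive definite on each of the subspaces
$$L_d=\{(x,y):x_i=y_i\text{ for }i\in d,\ x_i=0\text{ for }i\notin d\},\qquad d\subseteq V.$$
The *distribution* $P_K$ of the system has density proportional to $K(x,x)$.

One should read $x$ as the values fed into the mechanisms of the system, and $y$ as the values they return. The total mass of $K(x,\cdot)$ is a selection weight. Like a set of structural equations, $K$ specifies both a distribution and its response to changes.

**Definition 2.3.** A *noise* is a non-zero, non-negative function on $\mathbb R$ with finite support. Given noises $h_i$ and reals $s_i,\varepsilon_i$ for $i\in V$, the corresponding *perturbation* of $K$ is
$$K'(x,y)=e^{s\cdot x}\sum_t\Big(\prod_i h_i(t_i)\Big)K(x,\,y-t-\varepsilon x),\tag{2}$$
where $(\varepsilon x)_i=\varepsilon_ix_i$. Its *size* is $\max_i|\varepsilon_i|$. A conditional independence statement is *stable* for $K$ if it holds under $P_{K'}$ for all perturbations of sufficiently small size.

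The choice $(h_i,s_i,\varepsilon_i)=(1_{\{0\}},0,0)$ does nothing at $i$. A perturbation *at $k$* does nothing at the other vertices. Perturbations compose by convolving the noises and adding the remaining parameters.

Positive definiteness on finitely many subspaces is an open condition. Thus a bound of type (1) survives when $q$ is changed by any affine function, or by a small quadratic form. In particular, (2) is a system whenever its size is below a threshold that does not depend on $h$ and $s$. Only such perturbations are considered. By Cauchy's estimates, every derivative of $K$ also has a bound of type (1) on a smaller tube. The integrals below therefore converge locally uniformly and may be differentiated under the integral sign. They are smooth in all their arguments, and analytic in all except possibly $\varepsilon$.

**Definition 2.4.** The *transform* of $K$ is
$$\Phi(x,\lambda)=\int K(x,y)e^{\lambda\cdot y}\,dy.$$
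Its arguments are indexed by the ends of $V$. The MC graph $G(K)$ consists of the proper pairs $\xi\eta$ for which $\partial_\xi\partial_\eta\log\Phi$ is not identically zero.

The perturbation (2) adds
$$\sum_i\Big\{\log\sum_{t_i}h_i(t_i)e^{t_i\lambda_i}+x_i(s_i+\varepsilon_i\lambda_i)\Big\}$$
to $\log\Phi$. The only second derivatives affected are those for $\lambda_i\lambda_i$ and $x_i\lambda_i$. These correspond to the two self loops that Koster discards, and so
$$G(K')=G(K).\tag{3}$$

**Example 2.5.** Let $n_\Omega$ be the centred Gaussian density with positive definite covariance matrix $\Omega$, and put
$$K(x,y)=n_\Omega(y-f(x))\,e^{g(x)},$$
where $f$ and $g$ are real functions extending holomorphically to a tube. Suppose one of the following holds:

- (a) $f(x)=Bx$, and all principal minors of $I-B$ are non-zero;
- (b) $V=\{1,\dots,n\}$, and each $f_i$ depends only on $x_1,\dots,x_{i-1}$ and has bounded gradient on the tube.

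If $\operatorname{Re}g(x)\le C+\gamma\|\operatorname{Re}x\|^2$ with $\gamma$ small enough, then $K$ is a system. It suffices to check this for $g=0$. In case (a), take $q$ proportional to $\|y-Bx\|^2$. In case (b), take it proportional to $\sum_i\omega^i(y_i^2-C'\sum_{j<i}x_j^2)$, with $C'$ large and then $\omega>0$ small.

Here $P_K$ is the law of the solution of $X=f(X)+E$, with $E\sim\mathcal N(0,\Omega)$, reweighted by $e^g$. A perturbation replaces the $i$th equation by
$$X_i=\frac{f_i(X)+E_i+J_i}{1-\varepsilon_i},$$
where the $J_i$ are independent noises, and multiplies the weight by $e^{s\cdot x}$. We have
$$\log\Phi=\lambda\cdot f(x)+\tfrac12\lambda^{\mathsf T}\Omega\lambda+g(x).$$
So $G(K)$ is the usual path diagram with two additions. A line joins any two variables that interact in some $f_l$ or in $g$. A self loop is placed at any variable that enters one of these functions nonlinearly.

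**Example 2.6.** Given any MC graph $G$, take $f(x)=Bx$ and $g(x)=\frac12x^{\mathsf T}Sx$. Let $B$, $\Omega-I$ and the symmetric matrix $S$ have small entries. Make these non-zero exactly at the arrows, the arcs, and the lines and self loops of $G$, respectively. Then $G(K)=G$.

## 3. Marginalizing and conditioning

Fix a system $K$ and a vertex $k$, and put $G=G(K)$. In this section $x,y,\lambda$ denote the coordinates at $k$, and $x',y',\lambda'$ the remaining coordinates. We write $u=(x',\lambda')$ for the remaining ends. Subscripts on functions denote partial derivatives. Define
$$K^{\cdot k,x}(x',y')=K((x,x'),(x,y')),\qquad K^{k\cdot}=\int K^{\cdot k,x}\,dx.$$

**Lemma 3.1.** *Both functions are systems on $V\setminus\{k\}$. Their distributions are, respectively, the conditional of $P_K$ given $X_k=x$ and the marginal of $P_K$. Both operations commute with perturbations at other vertices.*

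*Proof.* Only the bound (1) needs comment. For $K^{\cdot k,x}$, restrict $q$ to $x_k=y_k=0$; other values of $x$ contribute an affine term. For $K^{k\cdot}$, let $e\in L_{\{k\}}$ have $x_k=y_k=1$ and all other coordinates zero. As $q(e)>0$, Gaussian integration gives (1) with the form $w\mapsto\min_x q(xe+w)$. This is positive definite on $L_d$, because $q$ is positive definite on $L_{d\cup\{k\}}$. □

The next lemma describes the effect of added noise.

**Lemma 3.2.** *Let $U(t,w)$ be positive and analytic on $\mathbb R\times\mathbb R^N$, and put $\ell=\log U$. For coordinates $\xi,\eta$ of $w$, possibly equal, write*
$$Q^{\xi\eta}(h,w)=\partial_\xi\partial_\eta\log\sum_t h(t)U(t,w).$$

(i) *If $Q^{\xi\eta}(h,w)=0$ for all noises $h$ and all $w$, then $\ell_{\xi\eta}\equiv0$, and either $\ell_{t\xi}\equiv0$ or $\ell_{t\eta}\equiv0$.*

(ii) *There is a single $(h,w)$ at which every $Q^{\xi\eta}$ that is not identically zero is non-zero.*

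*Proof.* Give $t$ probabilities proportional to $h(t)U(t,w)$. Then
$$Q^{\xi\eta}=\mathrm E(\ell_{\xi\eta})+\operatorname{cov}(\ell_\xi,\ell_\eta).$$
In (i), one-point noises give $\ell_{\xi\eta}\equiv0$. Two-point noises then give
$$\{\ell_\xi(t,w)-\ell_\xi(t',w)\}\{\ell_\eta(t,w)-\ell_\eta(t',w)\}\equiv0.$$
By analyticity, one factor vanishes identically.

For (ii), choose a witnessing noise for each pair, and let $S$ be the union of their supports. The functions concerned are analytic and not identically zero on $(0,\infty)^S\times\mathbb R^N$. The same is then true of their product. □

We shall use the partial transform
$$F(x,y,u)=\int K((x,x'),(y,y'))e^{\lambda'\cdot y'}\,dy',$$
for which $\Phi(x,\lambda,u)=\int F(x,y,u)e^{\lambda y}\,dy$. By uniqueness of Laplace transforms, for any function $c(x,u)$,
$$\Phi_\xi=c\,\Phi\quad\Longleftrightarrow\quad F_\xi=c\,F.\tag{4}$$

### 3.1. Marginalizing

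**Proposition 3.3.** *We have $G(K^{k\cdot})\subseteq G^{k\cdot}$. Moreover, there are perturbations $K'$ at $k$, of arbitrarily small size, with $G((K')^{k\cdot})=G^{k\cdot}$.*

*Proof.* Put
$$T(t,s,u;\varepsilon)=\int e^{sx}F(x,(1-\varepsilon)x-t,u)\,dx,\qquad \ell=\log T.$$
After the perturbation $(h,s,\varepsilon)$ at $k$, the marginal system has transform $\sum_t h(t)T(t,s,u;\varepsilon)$. In particular, $K^{k\cdot}$ has transform $T(0,0,u;0)$.

*The inclusion.* Let $\xi\eta$ be a proper pair absent from $G^{k\cdot}$, and apply Fact 2.1. Suppose first that (M1) holds, say for $\xi$. Then $\Phi_\xi=c(u)\Phi$ with $c_\eta=0$. By (4), $T_\xi=c(u)T$, and hence $\ell_{\xi\eta}=0$.

Suppose next that (M2) holds. Then
$$\log\Phi(x,\lambda,u)=\log\Phi(0,\lambda,u)+x\psi(\lambda,u),\qquad\psi_\xi=\psi_\eta=0.$$
The left-hand side is convex in $\lambda$ for every real $x$, so $\psi_{\lambda\lambda}=0$. Write $\psi=\alpha(u)+\beta(u)\lambda$. Inverting the transform gives
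$$F(x,y,u)=e^{\alpha x}F(0,y-\beta x,u).$$
Since $F(x,x,u)$ is positive and integrable in $x$, we have $\beta\ne1$, and
$$T(0,0,u;0)=\frac1{|1-\beta|}\,\Phi\Big(0,\frac{\alpha}{1-\beta},u\Big).$$
Neither $\alpha$ nor $\beta$ depends on $\xi$ or $\eta$, and $(\log\Phi)_{\xi\eta}=0$. Thus $\xi\eta$ is again absent from $G(K^{k\cdot})$.

*Equality.* Fix a proper pair $\xi\eta$. Suppose there are non-zero $\varepsilon_n\to0$ such that $\xi\eta$ is absent from $G((K')^{k\cdot})$ whenever $\varepsilon=\varepsilon_n$, whatever $h$ and $s$ may be. We show that $\xi\eta$ is absent from $G^{k\cdot}$.

Apply Lemma 3.2(i) with $w=(s,u)$. After passing to a subsequence, and exchanging $\xi$ and $\eta$ if necessary,
$$\ell_{\xi\eta}=\ell_{t\xi}=0\tag{5}$$
holds identically in $(t,s,u)$ at each $\varepsilon_n$. So both expressions in (5), and their derivatives with respect to $\varepsilon$, vanish at $\varepsilon=0$.

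Differentiating under the integral sign gives $T_\varepsilon=T_{st}$, that is,
$$\ell_\varepsilon=\ell_{st}+\ell_s\ell_t.\tag{6}$$
Apply $\partial_t\partial_\xi$ and $\partial_\eta\partial_\xi$ to (6), and from now on put $\varepsilon=0$. In each case (5) leaves a single term:
$$\ell_{s\xi}\,\ell_{tt}=0,\qquad \ell_{s\xi}\,\ell_{t\eta}=0.$$
By analyticity there are two cases.

In the first case $\ell_{s\xi}\equiv0$. Together with (5), this gives $T_\xi=c(u)T$ with $c_\eta=0$. Uniqueness of the Laplace transform in $s$ yields $F_\xi=c(u)F$, and so $\Phi_\xi=c(u)\Phi$. Hence $\xi\eta$ is absent from $G$, and (M1) holds.

In the second case $\ell_{tt}\equiv\ell_{t\eta}\equiv0$. Then
$$\ell(t,s,u)=\ell(0,s,u)+t\tau(s,u),\qquad\tau_\xi=\tau_\eta=0.$$
As $\ell$ is convex in $s$ for every real $t$, we can write $\tau=\mu(u)+\kappa(u)s$. Inverting the transform in $s$ gives
$$F(x,x-t,u)=e^{\mu t}F(x-\kappa t,x-\kappa t,u).$$
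Integrability in $t$ forces $\kappa\ne0$. Multiply by $e^{\lambda(x-t)}$ and integrate over $t$. With $\sigma=(\lambda-\mu)/\kappa$, the result is
$$\log\Phi(x,\lambda,u)=x(\lambda-\sigma)+\ell(0,\sigma,u)-\log|\kappa|.$$
Neither $\sigma$ nor $\kappa$ depends on $x$, $\xi$ or $\eta$. So (M2) holds, and by (5) the pair $\xi\eta$ is absent from $G$.

In both cases Fact 2.1 shows that $\xi\eta$ is absent from $G^{k\cdot}$. Consequently, for every sufficiently small $\varepsilon\ne0$, each edge of $G^{k\cdot}$ is produced by some $(h,s)$. Fix such an $\varepsilon$. By Lemma 3.2(ii), one choice of $(h,s)$ produces all these edges. By (3) and the inclusion already proved, it produces no others. □

### 3.2. Conditioning

**Proposition 3.4.** *We have $G(K^{\cdot k,x})\subseteq G^{\cdot k}$ for every $x$. Moreover, $G((K')^{\cdot k,x})=G^{\cdot k}$ for some $x$ and some perturbation $K'$ at $k$ of size zero.*

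*Proof.* By Fact 2.1 and (4), a proper pair $\xi\eta$ is absent from $G^{\cdot k}$ if and only if, possibly after exchanging $\xi$ and $\eta$,
$$(\log F)_{\xi\eta}\equiv(\log F)_{y\xi}\equiv0.\tag{7}$$
The transform of $K^{\cdot k,x}$ is $F(x,x,u)$, which proves the inclusion.

After the perturbation $(h,0,0)$, the transform is $\sum_t h(t)F(x,x-t,u)$. Apply Lemma 3.2 with $w=(x,u)$. By part (i), a pair that is absent for all $h$ and $x$ satisfies (7). By part (ii), one choice of $h$ and $x$ produces all the other pairs. □

## 4. Stability and the Markov property

We first treat two vertices.

**Lemma 4.1.** *Let $K$ be a system on $\{i,j\}$. If $G(K)$ has no edge between $i$ and $j$, then $X_i$ and $X_j$ are independent under $P_K$. Otherwise they are dependent under some perturbations of arbitrarily small size.*

*Proof.* The absence of an edge means that $\Phi$ is a function of $(x_i,\lambda_i)$ times a function of $(x_j,\lambda_j)$. By uniqueness of Laplace transforms, this is equivalent to
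$$K(x,y)=K^{(i)}(x_i,y_i)\,K^{(j)}(x_j,y_j),\tag{8}$$
which implies independence.

Conversely, suppose that independence is stable. Taking one-point noises, we see that $K(x,x-\varepsilon x-t)$ factorizes in $x_i,x_j$ for every $t$ and every small $\varepsilon$. Since $t$ is arbitrary,
$$\{\partial_{x_i}+(1-\varepsilon_i)\partial_{y_i}\}\{\partial_{x_j}+(1-\varepsilon_j)\partial_{y_j}\}\log K=0$$
at every $(x,y)$. This is a polynomial identity in $\varepsilon_i,\varepsilon_j$. All four mixed derivatives therefore vanish, and (8) follows. □

**Theorem 4.2.** *Let $K$ be a system on $V$, and let $G=G(K)$.*

(i) *The distribution $P_K$ is $G$-Markov.*

(ii) *There are perturbations $K'$ of arbitrarily small size for which $P_{K'}$ is faithful to $G$.*

(iii) *The statement $a\perp\!\!\!\perp b\mid c$ is stable for $K$ if and only if $c$ separates $a$ and $b$ in $G$.*

*Hence an independence model is the set of stable statements of some system if and only if it is the separation model of an MC graph.*

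*Proof.* Fix distinct $i,j$ and a set $c\subseteq V\setminus\{i,j\}$. Eliminate the other vertices from $G$ one at a time, conditioning on those in $c$ and marginalizing over the rest. The resulting graph $H$ has no edge between $i$ and $j$ exactly when $c$ separates them in $G$.

(i) Perform the same eliminations on $K$, using any value $x_c$. The graph operations preserve inclusion. By Propositions 3.3 and 3.4, the graph of the resulting system is therefore contained in $H$. Its distribution is that of $(X_i,X_j)$ given $X_c=x_c$. Now apply Lemma 4.1.

(ii) Suppose $c$ does not separate $i$ and $j$. Before each elimination, choose a perturbation, and a conditioning value where needed, for which Proposition 3.3 or 3.4 gives equality. The final system has graph $H$. By Lemma 4.1, a further perturbation makes its two variables dependent.

By Lemma 3.1, all these perturbations can instead be made at the outset. They involve different vertices, and each can be made arbitrarily small in size. Marginal densities are positive and continuous, so dependence at one value of $x_c$ implies dependence on a set of positive probability. Thus any one statement $i\perp\!\!\!\perp j\mid c$ that is not a separation can be made to fail.

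To make all such statements fail, proceed by induction. Suppose some of them already fail under $K'$. Each failure is witnessed by a non-zero $2\times2$ determinant of values of an unnormalized marginal density. Apply the preceding argument to $K'$, which has graph $G$, to find a perturbation $(h,s,\varepsilon)$ violating one more statement. Choose $\varepsilon$ so small that the combined size stays below the prescribed bound, and that the old determinants remain non-zero when $\varepsilon$ is applied alone.

Now fix $\varepsilon$, and fix finite sets containing $0$ and the supports of the $h_i$. For noises supported on these sets, the old and new determinants are analytic in $(h,s)$, and none vanishes identically. Some choice makes them all non-zero, which completes the induction. The final distribution is $G$-Markov by (3) and (i), and so it is faithful.

(iii) Separation implies stability by (3) and (i). The converse follows from (ii).

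The last assertion follows from (iii) and Example 2.6. □

**Remarks 4.3.** (i) The theorem comes with a Gibbs factorization. The inclusion $G(K)\subseteq G$ holds if and only if $\log\Phi=\sum_A\phi_A$, where $\phi_A$ depends only on the ends in $A$, any two ends in $A$ belonging to different vertices are joined in $G$, and each $\phi_A$ is affine in $x_i$ whenever $i$ has no self loop. Sufficiency is immediate. For necessity, use the customary Möbius expansion
$$\phi_A(w)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\log\Phi(w_{A'},0).$$
The factorization is thus one of the transform, over $2|V|$ ends.

(ii) Smoothness cannot replace analyticity. Let $\psi$ be smooth and bounded, zero on $(-\infty,0]$ and positive elsewhere. Take $K(x,y)=n_I(y)e^{g(x)}$ with
$$g(x)=\psi(x_4)\sin x_1\sin x_2+\psi(-x_4)\sin x_2\sin x_3.$$
Every perturbed density is $e^g$ times a product of univariate functions. So $1\perp\!\!\!\perp3\mid4$ and $1\perp\!\!\!\perp3\mid\{2,4\}$ are stable, while $1\perp\!\!\!\perp2\mid4$ and $3\perp\!\!\!\perp2\mid4$ fail. No MC graph has this pattern. Indeed, take paths from $1$ and from $3$ to $2$ that are open given $\{4\}$, and join them at their first visits to $2$. The result is open given $\{4\}$ or given $\{2,4\}$.

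## 5. Finite state spaces

In this section the state spaces are finite sets with no algebraic structure. Let $H_{m,n}$ be the MC graph with a centre $X$, parents $A_1,\dots,A_m$ and neighbours $C_1,\dots,C_n$. Its only edges are $A_j\to X$ and $X-C_i$. We identify vertices with variables. The separations between pairs of vertices are as follows.

- The centre is never separated from another vertex.
- A neighbour is separated from another neighbour, or from a parent, exactly when $X$ is in the conditioning set.
- Two parents are separated exactly when $X$ is outside the conditioning set and all the neighbours are in it.

For the last statement, note that the path $A_j\to X-C_i-X\leftarrow A_l$ is open when neither $X$ nor $C_i$ is conditioned on.

Let $p$ be strictly positive and $H_{m,n}$-Markov. Label one state of each parent and each neighbour $0$. For a state $\gamma$ of $C_i$, define the log-odds
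$$\varphi_{i\gamma}(x)=\log\frac{P(C_i=\gamma\mid X=x)}{P(C_i=0\mid X=x)}.$$
Given $X$, each $C_i$ is independent of all the other variables. Hence
$$p(a,x,c)=p(a,x,0)\exp\sum_i\varphi_{ic_i}(x).\tag{9}$$

**Proposition 5.1.** *Suppose $X$ has $r$ states. There is a set $I\subseteq\{1,\dots,n\}$, omitting fewer than $r(r+1)/2$ indices, with the following property. For every $c$ and every $\varphi$ in the linear span $\mathcal V$ of the functions $\varphi_{i\gamma}$ with $i\in I$,*
$$\log\mathrm E\big(e^{\varphi(X)}\mid A=a,\ C=c\big)$$
*is a sum of functions of the single coordinates $a_j$. In particular, every conditional cumulant of $\varphi(X)$ is additive in the parents.*

*Proof.* Work in the algebra of symmetric real functions of two states $x,x'$ of $X$, which has dimension $r(r+1)/2$. Put
$$D_{i\gamma}(x,x')=\exp\{\varphi_{i\gamma}(x)+\varphi_{i\gamma}(x')\}.$$
Let $U_l$ be the span of the products $\prod_{i\le l}D_{ic_i}$, so that $U_0$ consists of the constants. Since $D_{i0}=1$, these spaces increase with $l$. The set $I=\{i:U_i=U_{i-1}\}$ therefore omits fewer than $r(r+1)/2$ indices.

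For $i\in I$ we have $D_{i\gamma}U_i=D_{i\gamma}U_{i-1}\subseteq U_i$. Multiplying by the later factors gives $D_{i\gamma}U_n\subseteq U_n$. Every real power of $D_{i\gamma}$ is a polynomial in $D_{i\gamma}$, because this function takes only finitely many values. Hence $U_n$ is closed under multiplication by $e^{\varphi(x)+\varphi(x')}$ for every $\varphi\in\mathcal V$.

Let $b,b'$ be obtained from parent configurations $a,a'$ by exchanging their $j$th coordinates. The parents are mutually independent given $C$. By (9), the linear functional
$$D\mapsto\sum_{x,x'}\{p(a,x,0)p(a',x',0)-p(b,x,0)p(b',x',0)\}D(x,x')$$
vanishes on the generators of $U_n$, and hence on $U_n$. Evaluate it at $e^{\varphi(x)+\varphi(x')}\prod_iD_{ic_i}$. This shows that the positive functions
$$M_a(\varphi,c)=\sum_xp(a,x,c)e^{\varphi(x)}$$
satisfy $M_aM_{a'}=M_bM_{b'}$. Thus $M_a(\varphi,c)$ is a product of functions of the single $a_j$. Dividing by $M_a(0,c)$ gives the result. □

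**Theorem 5.2.** *Let $m\ge1$ and $n\ge m(m+1)/2$. Among strictly positive distributions on finite state spaces that are faithful to $H_{m,n}$, the smallest possible number of states of $X$ is exactly $m+1$.*

*Proof. Lower bound.* Suppose $X$ has $r\le m$ states. Then the set $I$ of Proposition 5.1 contains some index $i$. By (9), all the functions $M_a$ lie in the span of the $r$ functions
$$(\varphi,c)\mapsto\exp\Big\{\varphi(x)+\sum_l\varphi_{lc_l}(x)\Big\}.$$
We show that they span a space of dimension at least $m+1$.

By faithfulness, $A_j$ and $C_i$ are dependent given the other neighbours. So there is a state $\alpha_j$ for which $P(A_j=\alpha_j\mid c)/P(A_j=0\mid c)$ varies with $c_i$, for some values of the other neighbours. Put $\rho_j=M_a/M_0$, where $a$ has $\alpha_j$ in position $j$ and zeros elsewhere. The odds just mentioned equal $\rho_j(0,c)$.

Let $c^\circ$ be $c$ with $c_i$ replaced by $0$. Then $\rho_j(0,c)=\rho_j(\varphi_{ic_i},c^\circ)$. Thus, for some $c^\circ$, the continuous function $\rho_j(\cdot,c^\circ)$ is not constant on $\mathcal V$. In particular, $\rho_j$ takes infinitely many values.

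Let $W_j$ be the span of the functions $M_0\prod_{l\in J}\rho_l$, for $J\subseteq\{1,\dots,j\}$. By the product form established above, each of these is some $M_a$. If $W_j=W_{j-1}$, then $\rho_jW_{j-1}\subseteq W_{j-1}$, so $W_{j-1}$ contains $M_0\rho_j^d$ for every integer $d\ge0$. This is impossible, since these functions are linearly independent. Hence $r\ge\dim W_m\ge m+1$, a contradiction.

*Attainment.* Take binary parents and neighbours, and auxiliary binary variables $Z_1,\dots,Z_m$, with joint probabilities proportional to
$$2^{\sum_jz_j(a_j+c_1+\dots+c_n)}.\tag{10}$$
Put $X=\sum_jZ_j$. Then $p(a,x,c)$ is strictly positive for $x=0,\dots,m$, and equals a function of $(a,x)$ times $\prod_i2^{xc_i}$. Also $p(a,c)$ is proportional to $\prod_j(1+2^{a_j+\sum_ic_i})$. These two factorizations give all the required independences.

We now check the dependences. Whatever else is conditioned on, the odds of $C_i$ given $X=x$ are $2^x$. The odds of $A_j$ are $1$ given $X=0$, and $2$ given $X=m$. Given $X=1$ and any further variables, the table of two parents is proportional to $2^{a_j}+2^{a_l}+\kappa$ for a constant $\kappa$. This matrix has determinant $-1$.

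It remains to treat two vertices other than $X$ when $X$ is not conditioned on. The distribution (10) is ferromagnetic, and remains so after conditioning on some of its variables. Increasing functions are therefore non-negatively correlated (Fortuin *et al*. 1971).

Let $Y_0,Y,Y'$ be unconditioned variables, where $Y\ne Y_0$ and $Y'$ interacts with $Y$ in (10). For small $\delta>0$, the function $\mathrm E(Y\mid\text{all other variables})-\delta Y'$ is increasing. Hence
$$\operatorname{cov}(Y_0,Y)\ge\delta\operatorname{cov}(Y_0,Y').$$
By induction, any two variables joined by a chain of interactions through unconditioned variables have positive covariance. The $Z_j$ are never conditioned on. So this applies to every pair containing a neighbour, and to two parents whenever some neighbour is unconditioned. These are all the remaining cases. □

Taking $m=r$ and $n=r(r+1)/2$ gives the following.

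**Corollary 5.3.** *For every $r\ge1$ there is an MC graph on $(r+1)(r+2)/2$ vertices, whose underlying graph is a tree, that has no strictly positive faithful distribution with at most $r$ states per variable.*

## 6. Concluding remarks

The closest earlier results start from a given graph. Spirtes (1995) and Koster (1996; 1999) proved the Markov property for linear systems with feedback. The Gaussian case is recovered from Theorem 4.2(i) and Example 2.5(a), since the restriction on proper principal minors can be removed by continuity. Richardson and Spirtes (2002) and Sadeghi (2013) characterize what can be generated from a DAG, which is a proper part of the class of MC graphs. Sadeghi (2017) characterizes faithfulness to other classes of graphs by axioms on the independence model. We know of no earlier probabilistic characterization of the full class.

Several ingredients are borrowed.

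- The term *stability* follows Pearl (2000, Section 2.4), who varies all the parameters of a fixed causal diagram.
- Normalizing the diagonal of a kernel is the probability rule used by Ferradini *et al*. (2025) for finite cyclic models.
- Mixed derivatives of a logarithm were used to measure dependence by Holland and Wang (1987).
- Pairing each variable with a conjugate variable recalls the response fields of Martin *et al*. (1973).
- The dimension arguments in Section 5 are in the spirit of linear versions of Kneser's addition theorem (Hou *et al*. 2002).

Example 2.6 has a reading in the terminology of Lande and Arnold (1983). Exponential tilting is directional selection, and leaves the graph unchanged. A line represents correlational selection, and a self loop represents stabilizing or disruptive selection. The weights may be unbounded, so in general they must be read as fitnesses or sampling weights, and cannot be read as survival probabilities.

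Two limitations remain. First, the density of the solution of a nonlinear system with feedback contains a non-constant Jacobian. When the regularity conditions permit, it can be included in $K$, and Theorem 4.2 applies. However, the perturbations (2) hold this factor fixed, so they are then no longer perturbations of the equations. Second, Corollary 5.3 shows that an MC graph on $N$ vertices can require at least $\sqrt{2N}-O(1)$ states. Although Theorem 5.2 is exact for the graphs it covers, we have not determined the largest requirement over all MC graphs on $N$ vertices.
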